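\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\va}{\bs{a}}\newcommand{\vf}{\bs{f}}
\newcommand{\vp}{\bs{p}}\newcommand{\vq}{\bs{q}}
\newcommand{\vu}{\bs{u}}\newcommand{\vv}{\bs{v}}
\newcommand{\vw}{\bs{w}}\newcommand{\vx}{\bs{x}}
\newcommand{\vy}{\bs{y}}\newcommand{\vz}{\bs{z}}
\newcommand{\mA}{\bs{A}}\newcommand{\mB}{\bs{B}}
\newcommand{\mD}{\bs{D}}\newcommand{\mG}{\bs{G}}
\newcommand{\mH}{\bs{H}}\newcommand{\mQ}{\bs{Q}}
\newcommand{\mU}{\bs{U}}\newcommand{\mV}{\bs{V}}
\newcommand{\mX}{\bs{X}}\newcommand{\mZ}{\bs{Z}}
\newcommand{\mPsi}{\bs{\varPsi}}
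\newcommand{\mSigma}{\bs{\varSigma}}
\newcommand{\mId}{\mathbf{I}}
\newcommand{\hB}{\widehat{\mB}}\newcommand{\hQ}{\widehat{\mQ}}
\newcommand{\hU}{\widehat{\mU}}\newcommand{\hV}{\widehat{\mV}}
\newcommand{\hSigma}{\widehat{\mSigma}}
\newcommand{\loW}{\mathcal{W}}
\newcommand{\setF}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Randomized Rounding for Sketches of\\ Sparse and Low-Rank Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the guarantee of Bahmani and Romberg for estimating a simultaneously sparse and low-rank covariance matrix from rank-one sketches. The original argument quotes one recovery theorem for each of the two stages of the estimator. We treat both stages from first principles with a single device: the error is written as the mean of a randomly rounded matrix. In the low-rank stage the rounded matrix has integer factors, so a union bound over a finite set and a variance computation replace the theory of empirical processes. In the sparse stage it has few nonzero rows, so the restricted isometry property applies to it directly. The guarantee is uniform, has the original order of sample size and error, and holds for every restricted isometry constant below the sharp threshold $1/\sqrt2$.
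\end{abstract}

%------------------------------------------------------------------------------
\section{Introduction}

We give a short and self-contained analysis of the two-stage method of Bahmani and Romberg \cite{BR}, which estimates an $N\times N$ covariance matrix of rank $R$ with $K$ nonzero rows from $\mathsf{O}(KR\log N)$ rank-one sketches. The proof in \cite{BR} is a reduction to two earlier theorems, one on low-rank recovery from rank-one measurements \cite{KRT} and one on block-sparse recovery \cite{EM}. Most of the difficulty lies in the first, for which there are two established routes. The route of \cite{KRT,KKRT} is the small-ball method \cite{KM,Tropp}. That method rests on the bounded differences inequality, symmetrization and the contraction principle, and applying it takes a Paley--Zygmund estimate and a spectral norm bound for a randomly signed sum of rank-one matrices. The route of \cite{CCG,ROP} subtracts measurements in pairs to remove their bias, proves a two-sided $\ell_2/\ell_1$ isometry by concentration and a covering of the low-rank matrices, and then cuts the error into blocks of singular values. A later two-stage scheme \cite{FGJR} also quotes results of this kind. A direct covering argument is used for asymmetric rank-one measurements in the recent work \cite{McRae}, where the sample size has an extra logarithmic factor.

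The proof below quotes no recovery theorem, concentration theorem or covering number. From probability it needs Markov's and Jensen's inequalities and the standard transforms of the chi-squared and Cauchy laws. From linear algebra it needs the spectral theorem and the optimality of truncated eigendecompositions. In each stage we round the error matrix at random, without changing its mean, into a class on which the desired inequality is easy, and then we average.

\subsection{Data model}

Fix integers $1\leq R\leq K\leq N$. The target $\mSigma^\star\in\R^{N\times N}$ is positive semidefinite, has rank at most $R$, and has at most $K$ nonzero rows. The data are
\[
	y[\ell]=\va_\ell^\T\mSigma^\star\va_\ell+z[\ell],\qquad \ell=1,\ldots,L,
\]
where the noise is arbitrary subject to $\|\vz\|_2\leq\varepsilon$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\|\cdot\|_{1,2}$ for the sum of the Euclidean norms of the rows. The matrix $\mZ_S$ is $\mZ$ with the rows outside $S$ set to zero.

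\subsection{The sketching vectors}

As in \cite{BR}, we take $\va_\ell=\mPsi^\T\vw_\ell$, where the $\vw_\ell\in\R^M$ are independent $\mathrm{Normal}(\bs{0},\mId)$ vectors and $\mPsi\in\R^{M\times N}$ has the restricted isometry property
\begin{equation}
	\label{eq:rip}
	(1-\delta_K)\|\vx\|_2^2\leq\|\mPsi\vx\|_2^2\leq(1+\delta_K)\|\vx\|_2^2
\end{equation}
for all $2K$-sparse $\vx$. (The subscript follows \cite{BR}; this constant is often called $\delta_{2K}$.) With $\loW(\mB)=[\vw_\ell^\T\mB\vw_\ell]_{\ell=1}^L$, the data become
\[
	\vy=\loW(\mB^\star)+\vz,\qquad \mB^\star=\mPsi\mSigma^\star\mPsi^\T.
\]

\subsection{Estimating the covariance}
\label{sec:algorithm}

Put $\eta=\varepsilon/\sqrt L$. The estimator of \cite{BR} has two parameters $c_1,c_2$, and it makes two calls to the program
\begin{equation}
	\label{eq:program}
	\min_{\mQ}\ \|\mQ\|_{1,2}\quad\text{subject to}\quad\|\mPsi\mQ-\mD\|_F\leq\rho.
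\end{equation}
\begin{enumerate}
	\item {\bf Low-rank stage}: Let $\hB$ minimize $\trace(\mB)$ over all $\mB\succcurlyeq\bs{0}$ with $\|\loW(\mB)-\vy\|_2\leq\varepsilon$.
	\item {\bf Sparse stage}:
	\begin{enumerate}
		\item Let $\hU\in\R^{M\times R}$ hold $R$ leading orthonormal eigenvectors of $\hB$. Let $\hQ_1$ solve \eqref{eq:program} with $\mD=\hB\hU$ and $\rho=c_1\eta$.
		\item Let $\hV\in\R^{N\times R}$ hold the left singular vectors of $\hQ_1$, so that $\hV\hV^\T\hQ_1=\hQ_1$. Let $\hQ_2$ solve \eqref{eq:program} with $\mD=\hU\hQ_1^\T\hV$ and $\rho=c_2\eta$.
	\end{enumerate}
\end{enumerate}
The estimate is $\hSigma=\hQ_2\hV^\T$. Ties may be broken in any way.

\subsection{Rounding at random}

If $\theta$ is uniform on $[0,1)$, then for every real $t$
\begin{equation}
	\label{eq:floor}
	\E\lfloor t+\theta\rfloor=t\quad\text{and}\quad\bigl|\lfloor t+\theta\rfloor-t\bigr|\leq1.
\end{equation}
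A {\em rounding} of $\vu\in\R^M$ is the integer vector $\vp$ obtained by doing this independently in each coordinate. The coordinate errors are independent, centered and bounded by one, so for each fixed $\vw\in\R^M$
\begin{equation}
	\label{eq:round}
	\begin{gathered}
		\E\vp=\vu,\qquad\|\vp-\vu\|_2\leq\sqrt M,\\
		\E\ip{\vw}{\vp}^2\leq\ip{\vw}{\vu}^2+\|\vw\|_2^2.
	\end{gathered}
\end{equation}

Randomized rounding comes from \cite{RT}. It was used to discretize the sphere by Klartag and Livshyts \cite{KL}, and to bound smallest singular values by Livshyts \cite{Livshyts}. Averaging independent unbiased samples is Maurey's empirical method \cite{Pisier}, and Oliveira \cite{Oliveira} used such sampling to transfer a lower bound from sparse vectors to all vectors. Our treatment of the first stage combines these ideas by rounding the two {\em factors} of a random rank-one sample of the error. Inequalities like the resulting Lemma~\ref{lem:lowrank} underlie \cite{KRT,KKRT,CCG,ROP}; the contribution here is the proof.

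For the second stage, the threshold $1/\sqrt2$ and the idea of writing the error as an average of sparse vectors are due to Cai and Zhang \cite{CZ}; see also \cite{XX}, and \cite{LC} for block sparsity. We obtain the average from \eqref{eq:floor} by Madow's systematic sampling \cite{Madow}, in place of the induction in \cite{CZ}. We then estimate one inner product, in the manner of \cite{Candes}, in place of their quadratic identity.

%------------------------------------------------------------------------------
\section{Analysis}
\label{sec:analysis}

The following is Theorem~1 of \cite{BR} with explicit constants.

\begin{thm}
	\label{thm:accuracy}
	Let $\mPsi$ satisfy \eqref{eq:rip} with $\delta_K<1/\sqrt2$, and put $\beta=4/(1-\sqrt2\,\delta_K)$. Choose $c_1\geq160$ and $c_2\geq\beta c_1$. There is an absolute constant $C_1$ such that, when
	\[
		L\geq C_1RM,
	\]
	the following holds with probability at least $1-2\e^{-L/20}$. For every target $\mSigma^\star$ and every noise vector with $\|\vz\|_2\leq\varepsilon$, the programs of Section~\ref{sec:algorithm} have solutions, and
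	\[
		\|\hSigma-\mSigma^\star\|_F\leq\frac{C_2\,\varepsilon}{\sqrt L},\qquad C_2=\beta c_2.
	\]
\end{thm}

We have not tried to make the constants small, and the proof gives $C_1=200\cdot4800^2$. The failure probability is less than $\e^{-M}$, which is the form stated in \cite{BR}. The analysis there asks that $\delta_K$ be sufficiently small; Section~\ref{sec:sharp} shows that our range cannot be extended beyond $1/\sqrt2$.

We first deduce the theorem from one lemma per stage, and then prove the lemmas. Each program minimizes a norm over a closed set, so it has a solution as soon as it is feasible.

\begin{lem}
	\label{lem:lowrank}
	Let $s$ be a positive integer and $L\geq200sM$. With probability at least $1-2\e^{-L/20}$, every symmetric $\mH\in\R^{M\times M}$ satisfies
	\[
		\frac1L\|\loW(\mH)\|_1\geq\frac1{20}\|\mH\|_F-\frac{60}{\sqrt s}\|\mH\|_*.
	\]
\end{lem}

Take $s=4800^2R$ and suppose that this event occurs. It does not involve $\mSigma^\star$ or $\vz$, which is why the theorem is uniform. Since $\mB^\star$ is feasible in the first stage, $\mH=\hB-\mB^\star$ has $\trace(\mH)\leq0$ and $\|\loW(\mH)\|_2\leq2\varepsilon$. The quadratic form of $\mH$ is nonnegative on the kernel of $\mB^\star$, so at most $R$ of its eigenvalues $\lambda_j$ are negative. Hence
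\[
	\|\mH\|_*=\trace(\mH)+2\sum_{\lambda_j<0}|\lambda_j|\leq2\sqrt R\,\|\mH\|_F,
\]
and Lemma~\ref{lem:lowrank} gives
\begin{equation}
	\label{eq:stage1}
	\|\mH\|_F\leq\frac{40}{L}\|\loW(\mH)\|_1\leq\frac{40}{\sqrt L}\|\loW(\mH)\|_2\leq80\eta.
\end{equation}
As in \cite{BR}, we note that $\hB\hU\hU^\T$ is a best approximation of $\hB$ of rank at most $R$, so it is no farther from $\hB$ than $\mB^\star$ is. Therefore
\begin{equation}
	\label{eq:truncate}
	\|\mB^\star-\hB\hU\hU^\T\|_F\leq2\|\mH\|_F\leq c_1\eta.
\end{equation}

\begin{lem}
	\label{lem:sparse}
	Let $\mPsi$ and $\beta$ be as in Theorem~\ref{thm:accuracy}. Suppose that $\mX$ has at most $K$ nonzero rows, $\mU$ has orthonormal columns, and $\|\mPsi\mX-\mD\mU^\T\|_F\leq\rho$. Then \eqref{eq:program} is feasible, and each solution $\mQ$ satisfies
	\[
		\|\mQ\mU^\T-\mX\|_F\leq\beta\rho.
	\]
\end{lem}

By \eqref{eq:truncate}, the lemma applies in Stage 2a with $\mX=\mSigma^\star\mPsi^\T$ and $\mU=\hU$. Transposing its conclusion, we get
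\[
	\|\mPsi\mSigma^\star-\hU\hQ_1^\T\|_F\leq\beta c_1\eta\leq c_2\eta.
\]
In Stage 2b we have $\mD\hV^\T=\hU\hQ_1^\T$, so this is the hypothesis of the lemma for $\mX=\mSigma^\star$ and $\mU=\hV$. The conclusion is $\|\hSigma-\mSigma^\star\|_F\leq\beta c_2\eta$, which proves Theorem~\ref{thm:accuracy}.

\begin{proof}[Proof of Lemma~\ref{lem:lowrank}]
{\em One matrix.} Let $\mA$ be symmetric with $\|\mA\|_F=1$ and eigenvalues $\mu_j$. Then $\vw_\ell^\T\mA\vw_\ell$ is a combination of independent $\chi_1^2$ variables with weights $\mu_j$, so
\[
	\bigl|\E\e^{\mathrm{i}t\vw_\ell^\T\mA\vw_\ell}\bigr|
	=\prod_j(1+4t^2\mu_j^2)^{-1/4}\leq(1+4t^2)^{-1/4}.
\]
A standard Cauchy variable $\tau$ has $\E\e^{\mathrm{i}\tau x}=\e^{-|x|}$ and $\P(|\tau|\geq1)=1/2$. Averaging over $t=\tau$ thus gives
\[
	\E\e^{-|\vw_\ell^\T\mA\vw_\ell|}\leq\tfrac12(1+5^{-1/4})<\e^{-3/20}.
\]
By independence, Markov's inequality and scaling, every fixed symmetric $\mA$ satisfies
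\begin{equation}
	\label{eq:lower}
	\|\loW(\mA)\|_1\geq\frac{L}{20}\|\mA\|_F
\end{equation}
except with probability at most $\e^{L/20}\e^{-3L/20}=\e^{-L/10}$. Similarly, let $\mG$ be the matrix with rows $\vw_\ell^\T$. Since $\E\e^{\chi_L^2/4}=2^{L/2}$, every fixed $\vp\in\R^M$ satisfies
\begin{equation}
	\label{eq:upper}
	\|\mG\vp\|_2^2\leq4L\|\vp\|_2^2
\end{equation}
except with probability at most $2^{L/2}\e^{-L}\leq\e^{-L/10}$.

{\em Finitely many matrices.} Let $\Lambda$ be the set of $\vp\in\mathbb{Z}^M$ with $\|\vp\|_2\leq2\sqrt M$. Its size is at most
\[
	\sum_{\vp\in\mathbb{Z}^M}\e^{4M-\|\vp\|_2^2}
	=\e^{4M}\Bigl(\sum_{k\in\mathbb{Z}}\e^{-k^2}\Bigr)^M\leq\e^{5M}.
\]
So the set $\setF$ of matrices
\begin{equation}
	\label{eq:family}
	\mA=\frac1{2s}\sum_{k=1}^s(\vp_k\vq_k^\T+\vq_k\vp_k^\T),\qquad\vp_k,\vq_k\in\Lambda,
\end{equation}
has at most $\e^{10sM}\leq\e^{L/20}$ elements. With probability at least $1-2\e^{-L/20}$, therefore, \eqref{eq:lower} holds on all of $\setF$ and \eqref{eq:upper} holds on all of $\Lambda$. Fix $\vw_1,\ldots,\vw_L$ for which this is so. The expectations below are over auxiliary randomness only.

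If $\|\vu\|_2=\sqrt M$, then its rounding $\vp$ lies in $\Lambda$ by \eqref{eq:round}, and $\|\mG\vu\|_2\leq\E\|\mG\vp\|_2\leq4\sqrt{LM}$. Thus $\|\mG\|^2\leq16L$.

{\em All matrices.} We may assume that $\mH\neq\bs{0}$ and scale it so that $\|\mH\|_*=M$. Write $\mH=\sum_j\lambda_j\vf_j\vf_j^\T$ with orthonormal $\vf_j$, and put $|\mH|=\sum_j|\lambda_j|\vf_j\vf_j^\T$. With independent uniform signs $\sigma_j$, set
\[
	\vu=\sum_j\sigma_j|\lambda_j|^{1/2}\vf_j,\quad
	\vv=\sum_j\sigma_j\sgn(\lambda_j)|\lambda_j|^{1/2}\vf_j.
\]
Both vectors have norm $\sqrt M$, and $\E\vu\vv^\T=\mH$. Given the signs, let $\vp$ and $\vq$ be independent roundings of $\vu$ and $\vv$. Then $\vp,\vq\in\Lambda$ and $\E\vp\vq^\T=\mH$. Inserting $s$ independent copies of $(\vp,\vq)$ in \eqref{eq:family} produces a random $\mA\in\setF$ with $\E\mA=\mH$.

Fix $\vw\in\R^M$, and put $m=\vw^\T|\mH|\vw$ and $b=\|\vw\|_2^2$. Each of $\ip{\vw}{\vu}$ and $\ip{\vw}{\vv}$ has the form $\sum_j\sigma_j\alpha_j$ with $\sum_j\alpha_j^2=m$. Its second moment is $m$ and its fourth moment is $3m^2-2\sum_j\alpha_j^4\leq3m^2$. Conditioning on the signs and using \eqref{eq:round}, and then Cauchy--Schwarz, we find
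\begin{align*}
	\E\bigl[\ip{\vw}{\vp}^2\ip{\vw}{\vq}^2\bigr]
	&\leq\E\bigl[(\ip{\vw}{\vu}^2+b)(\ip{\vw}{\vv}^2+b)\bigr]\\
	&\leq3m^2+2mb+b^2\leq3(m+b)^2.
\end{align*}
Now $\vw^\T\mA\vw$ is the average of $s$ independent copies of $\ip{\vw}{\vp}\ip{\vw}{\vq}$, so its variance is at most $3(m+b)^2/s$. Consequently
\[
	\E|\vw^\T(\mA-\mH)\vw|\leq\sqrt{3/s}\ \vw^\T(|\mH|+\mId)\vw.
\]
Summing over $\vw=\vw_1,\ldots,\vw_L$ gives
\begin{align*}
	\E\|\loW(\mA-\mH)\|_1&\leq\sqrt{3/s}\ \|\mG\|^2\trace(|\mH|+\mId)\\
	&\leq\sqrt{3/s}\cdot16L\cdot2M\leq\frac{60L}{\sqrt s}\|\mH\|_*.
\end{align*}
Finally, every value of $\mA$ satisfies \eqref{eq:lower}, so by Jensen's inequality
\begin{align*}
	\frac{L}{20}\|\mH\|_F&\leq\frac{L}{20}\E\|\mA\|_F\leq\E\|\loW(\mA)\|_1\\
	&\leq\|\loW(\mH)\|_1+\frac{60L}{\sqrt s}\|\mH\|_*.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
The matrix $\mX\mU$ is feasible because $\mPsi\mX\mU-\mD=(\mPsi\mX-\mD\mU^\T)\mU$. Let $\mQ$ be a solution and $\mZ=\mQ\mU^\T-\mX$; we may assume $\mZ\neq\bs{0}$. Both $\mPsi\mQ\mU^\T$ and $\mPsi\mX$ lie within $\rho$ of $\mD\mU^\T$, so $\|\mPsi\mZ\|_F\leq2\rho$. Multiplying on the right by $\mU^\T$ preserves row norms, and multiplying by $\mU$ does not increase them. Hence
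\[
	\|\mX+\mZ\|_{1,2}=\|\mQ\|_{1,2}\leq\|\mX\mU\|_{1,2}\leq\|\mX\|_{1,2}.
\]
By the triangle inequality, $\|\mZ_{S^c}\|_{1,2}\leq\|\mZ_S\|_{1,2}$ when $S$ is the row support of $\mX$. This remains true when $S$ indexes the $K$ rows of $\mZ$ of largest norm, which is our choice from now on.

Put $h=\|\mZ_S\|_F$. Let $t_n=\sqrt K\,\|\mZ_{n,:}\|_2/h$ for $n\notin S$, and $t_n=0$ for $n\in S$. Then $0\leq t_n\leq1$ by the choice of $S$, and $\sum_nt_n\leq K$ because $\|\mZ_S\|_{1,2}\leq\sqrt K\,h$. Round the partial sums using a single uniform $\theta\in[0,1)$:
\[
	\xi_n=\Bigl\lfloor\theta+\sum_{j\leq n}t_j\Bigr\rfloor-\Bigl\lfloor\theta+\sum_{j<n}t_j\Bigr\rfloor\in\{0,1\}.
\]
We have $\E\xi_n=t_n$ by \eqref{eq:floor}, and $\sum_n\xi_n\leq\lfloor\theta+K\rfloor=K$. Form $\mA$ from $\mZ$ by multiplying row $n$ by $\xi_n/t_n$ whenever $t_n>0$. Then $\E\mA=\mZ$ and $\mA_S=\mZ_S$. Outside $S$, the matrix $\mA$ has at most $K$ nonzero rows, each of norm $h/\sqrt K$. Thus $\|\mA\|_F\leq\sqrt2\,h$, and by Jensen's inequality $\|\mZ\|_F\leq\sqrt2\,h$.

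By \eqref{eq:rip}, each principal submatrix of $\mPsi^\T\mPsi-\mId$ of order at most $2K$ has spectral norm at most $\delta_K$. Since $\mZ_S$ and $\mA$ together occupy at most $2K$ rows,
\begin{align*}
	\ip{\mPsi\mZ_S}{\mPsi\mA}&\geq\ip{\mZ_S}{\mA}-\delta_K\|\mZ_S\|_F\|\mA\|_F\\
	&\geq(1-\sqrt2\,\delta_K)h^2.
\end{align*}
Taking the expectation, we obtain
\[
	(1-\sqrt2\,\delta_K)h^2\leq\ip{\mPsi\mZ_S}{\mPsi\mZ}\leq\sqrt{1+\delta_K}\,h\cdot2\rho.
\]
As $1+\delta_K\leq2$, it follows that $\|\mZ\|_F\leq\sqrt2\,h\leq\beta\rho$.
\end{proof}

%------------------------------------------------------------------------------
\section{Sharpness}
\label{sec:sharp}

The number $1/\sqrt2$ in Theorem~\ref{thm:accuracy} cannot be increased, whatever the constants. This remark is not needed for the proof, and it relies on the following result of Davies and Gribonval \cite{DG} (see also \cite[Theorem~2.2]{CZ}). For each $\delta\in(1/\sqrt2,1)$ there are an integer $K$, a matrix $\mPsi$ satisfying \eqref{eq:rip} with $\delta_K\leq\delta$, and a $K$-sparse $\vx$, such that some $\vx'\neq\vx$ has the least $\ell_1$ norm among the solutions of $\mPsi\vx'=\mPsi\vx$.

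Here $\vx\neq\bs{0}$, so $\mPsi\vx\neq\bs{0}$ and $\vx'$ is not parallel to $\vx$. Take $R=1$, $\mSigma^\star=\vx\vx^\T$ and $\varepsilon=0$. By \eqref{eq:stage1}, with high probability the first stage returns $\mB^\star$, and then $\hB\hU$ is a nonzero multiple of $\mPsi\vx$. Stage 2a may return the same multiple of $\vx'$. In that case every row of $\hSigma$ is a multiple of $\vx'^{\T}$, so $\hSigma\neq\mSigma^\star$ although there is no noise.

%------------------------------------------------------------------------------
\begin{thebibliography}{99}

\bibitem{BR}
S.~Bahmani and J.~Romberg, ``Sketching for simultaneously sparse and low-rank covariance matrices,'' arXiv:1510.01670, 2015.

\bibitem{KRT}
R.~Kueng, H.~Rauhut, and U.~Terstiege, ``Low rank matrix recovery from rank one measurements,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~42, no.~1, pp. 88--116, 2017.

\bibitem{EM}
Y.~C. Eldar and M.~Mishali, ``Robust recovery of signals from a structured union of subspaces,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, no.~11, pp. 5302--5316, 2009.

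\bibitem{KKRT}
M.~Kabanava, R.~Kueng, H.~Rauhut, and U.~Terstiege, ``Stable low-rank matrix recovery via null space properties,'' \emph{Inf. Inference}, vol.~5, no.~4, pp. 405--441, 2016.

\bibitem{KM}
V.~Koltchinskii and S.~Mendelson, ``Bounding the smallest singular value of a random matrix without concentration,'' \emph{Int. Math. Res. Not.}, no.~23, pp. 12991--13008, 2015.

\bibitem{Tropp}
J.~A. Tropp, ``Convex recovery of a structured signal from independent random linear measurements,'' in \emph{Sampling Theory, a Renaissance}. Birkh\"auser, 2015, pp. 67--101.

\bibitem{CCG}
Y.~Chen, Y.~Chi, and A.~J. Goldsmith, ``Exact and stable covariance estimation from quadratic sampling via convex programming,'' \emph{IEEE Trans. Inform. Theory}, vol.~61, no.~7, pp. 4034--4059, 2015.

\bibitem{ROP}
T.~T. Cai and A.~Zhang, ``ROP: Matrix recovery via rank-one projections,'' \emph{Ann. Statist.}, vol.~43, no.~1, pp. 102--138, 2015.

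\bibitem{FGJR}
S.~Foucart, R.~Gribonval, L.~Jacques, and H.~Rauhut, ``Jointly low-rank and bisparse recovery: Questions and partial answers,'' arXiv:1902.04731, 2019.

\bibitem{McRae}
A.~D. McRae, ``Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements,'' arXiv:2609.06146, 2026.

\bibitem{RT}
P.~Raghavan and C.~D. Thompson, ``Randomized rounding: A technique for provably good algorithms and algorithmic proofs,'' \emph{Combinatorica}, vol.~7, no.~4, pp. 365--374, 1987.

\bibitem{KL}
B.~Klartag and G.~V. Livshyts, ``The lower bound for Koldobsky's slicing inequality via random rounding,'' in \emph{Geometric Aspects of Functional Analysis}. Springer, 2020.

\bibitem{Livshyts}
G.~V. Livshyts, ``The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding,'' arXiv:1811.07038, 2018.

\bibitem{Pisier}
G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' in \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--81, exp.~5.

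\bibitem{Oliveira}
R.~I. Oliveira, ``The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties,'' arXiv:1312.2903, 2013.

\bibitem{CZ}
T.~T. Cai and A.~Zhang, ``Sparse representation of a polytope and recovery of sparse signals and low-rank matrices,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, no.~1, pp. 122--132, 2014. Preprint arXiv:1306.1154.

\bibitem{XX}
G.~Xu and Z.~Xu, ``On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals,'' arXiv:1305.6021, 2013.

\bibitem{LC}
Y.~Li and W.~Chen, ``The high order block RIP condition for signal recovery,'' \emph{J. Comput. Math.}, vol.~37, 2019.

\bibitem{Madow}
W.~G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol.~20, no.~3, pp. 333--354, 1949.

\bibitem{Candes}
E.~J. Cand\`es, ``The restricted isometry property and its implications for compressed sensing,'' \emph{C. R. Math. Acad. Sci. Paris}, vol. 346, pp. 589--592, 2008.

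\bibitem{DG}
M.~E. Davies and R.~Gribonval, ``Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\leq1$,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, no.~5, pp. 2203--2214, 2009.

\end{thebibliography}

\end{document}
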